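\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\title{\bf A short proof of the maximum principle for sub-game perfect equilibria of mean field type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Djehiche--Huang characterization of sub-game perfect equilibria for scalar SDEs of mean field type whose coefficients are bounded and have two bounded continuous derivatives in the state and its mean. The proof applies It\^o's formula to the exact difference of two state processes, and needs neither variational processes nor auxiliary backward equations. The pointwise Hamiltonian inequality is imposed where its terms exist as Lebesgue values, and the statement on feedback strategies at deterministic states assumes that they exist. An equivalent inequality along trajectories characterizes equilibria without this proviso.
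\end{abstract}

\section{Introduction}

When a cost depends nonlinearly on an expected value, a plan that is best today may be abandoned tomorrow. Strotz (1955) proposed to treat such a problem as a game among the successive selves of the decision maker. Ekeland and Lazrak (2006) and Ekeland and Pirvu (2008) defined the equilibria of this game in continuous time by spike variations, and Hu, Jin and Zhou (2012, 2017) described them by adjoint equations in the linear quadratic case. For nonlinear diffusions of mean field type, with a controlled diffusion coefficient and an arbitrary control set, Djehiche and Huang (2014, Theorem 3.1) characterized equilibria by a stochastic maximum principle of the type introduced by Peng (1990). This characterization is our subject. We do not revisit their subsequent application to $N$-player games.

The substance of the theorem is a second order expansion of the cost, which Djehiche and Huang take from Buckdahn, Djehiche and Li (2011). The proofs of this expansion known to us construct a first and a second variational process, show that their sum approximates the perturbation of the state up to $o(\e)$, and then eliminate both by duality. They must also deal with second order terms containing the mean of the first variation. Buckdahn {\it et al.} (2011) and Buckdahn, Li and Ma (2016) show that these terms are negligible by means of auxiliary linear equations. Guatteri, Masiero and Wessels (2025), who allow delays, do so by duality with a family of backward SDEs. Spille and Stannat (2026), who allow general dependence on the law, introduce a third adjoint equation instead.

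In this paper we work with the exact perturbation $\Delta$ of the state. It\^o's formula for $p\Delta+\frac12P\Delta^2$, where $p$ and $P$ are the adjoint processes, gives the cost difference with an explicit error. One elementary fact then does the rest: a bounded family in $L^2$ which tends to zero in measure tends to zero weakly. Used once, it gives $E[\Delta]=o(\sqrt\e)$. Used again, it removes all the error terms together. Apart from basic stochastic calculus and measure theory, we rely only on the well-posedness of Lipschitz SDEs and of linear backward SDEs.

Several ingredients have precedents. Pairing $p$ with the exact perturbation is the usual way to prove sufficient conditions (see Yong and Zhou (1999)). It also underlies the method of successive approximations; see Kerimkulov, \v{S}i\v{s}ka and Szpruch (2020), and Ji and Xu (2022) for a version of that method with second order adjoint processes. The smallness of the mean was discovered by Buckdahn {\it et al.} (2011). Our proof of it is closest to the duality argument of Guatteri {\it et al.} (2025), but uses only the continuity of a linear functional, whose kernel we never need to construct.

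The statement of the theorem also needs some care. It involves the value $q^{t,\xi}(t)$ of a process that is determined only at almost every time, a gap pointed out by Hamaguchi (2021). With arbitrary versions of this process the theorem is false. We take $q^{t,\xi}(t)$ to be the Lebesgue value, which is how the original passage to the limit treats it. We do not claim that this value exists at every initial pair. The flow property shows that it exists at enough pairs to characterize equilibria when random initial states are allowed.

Section \ref{sec:notation} formulates the problem. Section \ref{sec:smp} introduces the adjoint equations and states the result (Theorem \ref{main}), which is proved in Section \ref{sec:proof}. Section \ref{sec:ex} contains three examples that explain our reading of the statement. Throughout, $C$ is a constant that depends only on $T$ and on the bounds in Assumption \ref{ass}.

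\section{Notation and formulation of the problem}\label{sec:notation}

Let $W$ be a scalar Brownian motion on $(\Omega,\cF,\Prob)$, with augmented natural filtration $(\cF_s)_{0\le s\le T}$, and let $U\subset\R$ be non-empty. The set $\cU[0,T]$ consists of the progressively measurable, square integrable, $U$-valued processes. An {\it initial pair} $(t,\xi)$ consists of $t\in[0,T)$ and $\xi\in L^2(\cF_t)$. For a control $u$, the state $X=X^{u,t,\xi}$ and the cost are given by
\begin{gather}
dX(s)=b(s,X(s),E[X(s)],u(s))\,ds+\sigma(s,X(s),E[X(s)],u(s))\,dW(s),\quad X(t)=\xi,\label{sde}\\
J(t,\xi,u)=E\Big[\int_t^Th(s,X(s),E[X(s)],u(s))\,ds+g(X(T),E[X(T)])\Big].\label{cost}
\end{gather}

\begin{assumption}\label{ass}
The real Borel functions $b,\sigma,h$ of $(s,y,z,v)\in[0,T]\times\R^2\times U$ and $g$ of $(y,z)\in\R^2$ are
\begin{itemize}
\item[$(i)$] bounded, and continuous in $(y,z,v)$;
\item[$(ii)$] of class $C^2$ in $(y,z)$, with bounded first and second derivatives.
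\end{itemize}
\end{assumption}

Under this assumption (\ref{sde}) has a unique solution. A {\it strategy} $\hat u$ assigns to each initial pair a control $\hat u^{t,\xi}$ on $[t,T]$, with state $\hat X^{t,\xi}$, in one of two ways.
\begin{itemize}
\item Open loop: $\hat u\in\cU[0,T]$, and $\hat u^{t,\xi}$ is its restriction to $[t,T]$.
\item Feedback: $\hat u^{t,\xi}(s)=\hat\varphi(s,\hat X^{t,\xi}(s))$ for a Borel map $\hat\varphi:[0,T]\times\R\to U$, as in Section 4 of Djehiche and Huang (2014). It is understood that, from each initial pair considered, the closed loop equation has a unique strong solution and the control is square integrable.
\end{itemize}
Given $(t,\xi)$ and $u\in\cU[0,T]$, the spike variation $u^\e$ is the process equal to $u$ on $[t,t+\e]$ and to $\hat u^{t,\xi}$ on $(t+\e,T]$.

\begin{definition}
The strategy $\hat u$ is a {\bf (sub-game perfect) equilibrium} if for each $u\in\cU[0,T]$ there is a null set of times $t$ outside which
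\begin{equation}\label{equ}
\limsup_{\e\downarrow0}\frac{J(t,\xi,\hat u^{t,\xi})-J(t,\xi,u^\e)}{\e}\le0\qquad\mbox{for all }\xi\in L^2(\cF_t).
\end{equation}
If this is required only for $\xi=x\in\R$, we speak of an {\bf equilibrium at deterministic states}.
\end{definition}

For $f=b,\sigma,h$ we denote by $f_y,f_z,f_{yy}$ the derivatives at $(s,\hat X^{t,\xi}(s),E[\hat X^{t,\xi}(s)],\hat u^{t,\xi}(s))$, and similarly for $g$ at time $T$. We omit the superscript $(t,\xi)$ when the pair is fixed, and set
\[
\delta f(s,v)=f(s,\hat X(s),E[\hat X(s)],v)-f(s,\hat X(s),E[\hat X(s)],\hat u(s)).
\]
For an integrable random variable $X$, the Hamiltonian is
\[
H(s,X,v,p,q)=b(s,X,E[X],v)\,p+\sigma(s,X,E[X],v)\,q-h(s,X,E[X],v).
\]

\section{Adjoint equations and the characterization of equilibria}\label{sec:smp}

Write $H_j=b_jp+\sigma_jq-h_j$ for $j=y,z,yy$. The adjoint equations of the pair $(t,\xi)$ are posed on $[t,T]$ and read
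\begin{align}
dp&=-(H_y+E[H_z])\,ds+q\,dW, & p(T)&=-g_y-E[g_z],\label{p}\\
dP&=-(2b_yP+\sigma_y^2P+2\sigma_yQ+H_{yy})\,ds+Q\,dW, & P(T)&=-g_{yy}.\label{P}
\end{align}
A linear backward SDE with bounded coefficients, of mean field type or not, whose terminal value and free term are square integrable, has a unique adapted solution $(Y,Z)$ with $E[\sup|Y|^2+\int|Z|^2ds]<\infty$. This quantity is at most a constant times the squared $L^2$ norm of the data (Pardoux and Peng (1990); Buckdahn, Li and Peng (2009)). Hence (\ref{p}) and (\ref{P}) are uniquely solvable for every strategy. Regarding $E[H_z]$ as a known function and multiplying the equations by $\ind_A$, $A\in\cF_t$, we also obtain the conditional bound
\begin{equation}\label{bound}
E\Big[\sup_{t\le s\le T}(|p|^2+|P|^2)+\int_t^T(|q|^2+|Q|^2)\,ds\,\Big|\,\cF_t\Big]\le C.
\end{equation}
The maximum principle concerns the sign of
\begin{equation}\label{G}
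G^{t,\xi}(s,v)=p(s)\,\delta b(s,v)+q(s)\,\delta\sigma(s,v)-\delta h(s,v)+\tfrac12P(s)\,\delta\sigma(s,v)^2.
\end{equation}

To evaluate (\ref{G}) at $s=t$ we need a convention. We call $t$ a {\it Lebesgue point} of a process $Z\in L^1(ds\otimes d\Prob)$ if
\[
\lim_{\e\downarrow0}\frac1\e\int_t^{t+\e}E|Z(s)-Z(t)|\,ds=0.
\]
Almost every time is a Lebesgue point, by the differentiation theorem for $L^1(\Omega)$-valued functions. The pair $(t,\xi)$ is {\it regular} if $t$ is a Lebesgue point of $\hat u^{t,\xi}$ and of some version of $q^{t,\xi}$. In that case $q^{t,\xi}(t)$ denotes the value of this version. It is unique and $\cF_t$-measurable, being the $L^1$ limit of $\e^{-1}\int_t^{t+\e}q^{t,\xi}ds$. For an open loop strategy the condition on $\hat u^{t,\xi}$ holds for a.e.\ $t$, whatever $\xi$ is, so regularity says just that $q^{t,\xi}(t)$ is defined.

\begin{theorem}[Characterization of equilibrium strategies]\label{main}
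Let Assumption \ref{ass} hold, and let $\hat u$ be an open loop or feedback strategy with adjoint processes (\ref{p})--(\ref{bound}). The following are equivalent.
\begin{itemize}
\item[$(a)$] $\hat u$ is an equilibrium.
\item[$(b)$] For a.e.\ $t$, all $\xi\in L^2(\cF_t)$ such that $(t,\xi)$ is regular, and all $v\in U$, we have $\Prob$-a.s.
\begin{equation}\label{smp}
\begin{split}
&H(t,\xi,v,p^{t,\xi}(t),q^{t,\xi}(t))-H(t,\xi,\hat u^{t,\xi}(t),p^{t,\xi}(t),q^{t,\xi}(t))\\
&\qquad+\tfrac12P^{t,\xi}(t)\big(\sigma(t,\xi,E[\xi],v)-\sigma(t,\xi,E[\xi],\hat u^{t,\xi}(t))\big)^2\le0.
\end{split}
\end{equation}
\item[$(c)$] For every initial pair $(t,\xi)$ and all $v\in U$, we have $G^{t,\xi}(s,v)\le0$, $ds\otimes d\Prob$-a.e.
\end{itemize}
In particular, for a.e.\ $t$ an equilibrium satisfies (\ref{smp}) at the regular pairs $(t,x)$, $x\in\R$.

Let $\hat\varphi$ be a feedback strategy such that, for a.e.\ $t$, all pairs $(t,x)$ are regular. Then $\hat\varphi$ is an equilibrium at deterministic states if and only if, for a.e.\ $t$ and all $x\in\R$, $v\in U$, we have $\Prob$-a.s.
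\begin{equation}\label{smpx}
\begin{split}
&H(t,x,v,p^{t,x}(t),q^{t,x}(t))-H(t,x,\hat\varphi(t,x),p^{t,x}(t),q^{t,x}(t))\\
&\qquad+\tfrac12P^{t,x}(t)\big(\sigma(t,x,x,v)-\sigma(t,x,x,\hat\varphi(t,x))\big)^2\le0.
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
Djehiche and Huang (2014) write (\ref{smp}) and (\ref{smpx}) for all initial states, and so take for granted that their terms are defined. Under that premise, understood as above, the word ``regular'' can be deleted from Theorem \ref{main}, and the upper limit in (\ref{equ}) is a limit by (\ref{limit}) below. The result is then their Theorem 3.1. The equivalence of $(a)$, $(b)$ and $(c)$ does not need the premise.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

We use the following fact twice.
\begin{itemize}
\item[(W)] {\it On a finite measure space, if $Z_\e$ is bounded in $L^2$ and tends to $0$ in measure, then $Z_\e\to0$ weakly in $L^2$.}
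\end{itemize}
Indeed, $\int|kZ_\e|\le a\int|k|+\|k\ind_{\{|Z_\e|>a\}}\|_{L^2}\|Z_\e\|_{L^2}$ for $k\in L^2$ and $a>0$. Let $\e\downarrow0$ and then $a\downarrow0$.

\subsection{The state estimate}

Fix $(t,\xi)$ and $u\in\cU[0,T]$, and let $\|\cdot\|$ be the norm of $L^2([t,T]\times\Omega)$. Put
\[
\chi=\ind_{[t,t+\e]},\qquad \Delta=X^{u^\e,t,\xi}-\hat X,\qquad m=E[\Delta],\qquad D=|\Delta|+|m|.
\]
For $f=b,\sigma,h$, write $\delta f=\delta f(s,u(s))$ and
\[
f^\e=f(s,\hat X+\Delta,E[\hat X]+m,u^\e)-f(s,\hat X,E[\hat X],\hat u),
\]
and define $g^\e$ in the same way at time $T$. Thus $d\Delta=b^\e ds+\sigma^\e dW$ and $\Delta(t)=0$. We have
\begin{equation}\label{taylor}
|f^\e-\chi\delta f|\le CD,\qquad |f^\e-\chi\delta f-f_y\Delta-f_zm|\le C(D^2+\chi D).
\end{equation}
The first bound is the Lipschitz property. The second follows from the first where $\chi=1$, and from Taylor's formula where $\chi=0$.

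\begin{lemma}\label{state}
We have $E[\sup_sD^4]\le C\e^2$ and $\|D^2+\chi D\|\le C\e$. Moreover, $m(s)=o(\sqrt\e)$ for each $s\in[t,T]$.
\end{lemma}

\begin{proof}
The processes $b^\e$ and $\sigma^\e$ are bounded, and $|b^\e|+|\sigma^\e|\le C(D+\chi)$. By the Burkholder--Davis--Gundy inequality,
\[
E\Big[\sup_{t\le r\le s}|\Delta(r)|^4\Big]\le CE\Big[\Big(\int_t^s(D^2+\chi)\,dr\Big)^2\Big]\le C\int_t^sE|\Delta(r)|^4dr+C\e^2.
\]
Gronwall's lemma gives the first bound, which implies the second.

For progressively measurable $\alpha,\beta\in L^2([t,T]\times\Omega)$, the equation
\[
dY=(b_yY+b_zE[Y]+\alpha)\,ds+(\sigma_yY+\sigma_zE[Y]+\beta)\,dW,\qquad Y(t)=0,
\]
has a unique solution, and $E|Y(s)|^2\le C(\|\alpha\|^2+\|\beta\|^2)$ by Gronwall's lemma. So $L_s(\alpha,\beta):=E[Y(s)]$ is a bounded linear functional that does not depend on $\e$. By (\ref{taylor}), $\Delta$ solves this equation with data satisfying $|\alpha_\e|+|\beta_\e|\le C\chi+C(D^2+\chi D)$. Hence $(\alpha_\e,\beta_\e)/\sqrt\e$ is bounded in $L^2$ and tends to $0$ in measure. By (W), $m(s)/\sqrt\e=L_s(\alpha_\e,\beta_\e)/\sqrt\e\to0$.
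\end{proof}

\subsection{The cost difference}

\begin{proposition}\label{expansion}
For every initial pair $(t,\xi)$ and every $u\in\cU[0,T]$,
\begin{equation}\label{exp}
J(t,\xi,\hat u^{t,\xi})-J(t,\xi,u^\e)=E\int_t^{t+\e}G^{t,\xi}(s,u(s))\,ds+o(\e).
\end{equation}
\end{proposition}

\begin{proof}
Define the remainders
\begin{align*}
R_f&=f^\e-\chi\delta f-f_y\Delta-f_zm-\tfrac12f_{yy}\Delta^2,\qquad f=b,\sigma,h,g,\\
R_P&=\Delta(b^\e-b_y\Delta)+\tfrac12\big((\sigma^\e)^2-\chi(\delta\sigma)^2-\sigma_y^2\Delta^2\big),\qquad R_Q=\Delta(\sigma^\e-\sigma_y\Delta),
\end{align*}
where $R_g$ is taken at time $T$, with $\delta g=0$. Since $E[\Delta E[H_z]]=E[H_zm]$, It\^o's formula and (\ref{p})--(\ref{P}) give
\begin{align*}
E[p(T)\Delta(T)]&=E\int_t^T\big(pb^\e+q\sigma^\e-H_y\Delta-H_zm\big)\,ds,\\
\tfrac12E[P(T)\Delta(T)^2]&=E\int_t^T\big(\tfrac12\chi P(\delta\sigma)^2-\tfrac12H_{yy}\Delta^2+PR_P+QR_Q\big)\,ds.
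\end{align*}
The stochastic integrals have mean zero, because the square roots of their quadratic variations are integrable by (\ref{bound}) and Lemma \ref{state}. By the terminal conditions, the two left sides add up to $E[R_g-g^\e]$. The left side of (\ref{exp}) is $-E[g^\e+\int_t^Th^\e ds]$, and therefore equals
\begin{equation}\label{identity}
E\int_t^{t+\e}G(s,u(s))\,ds+E\int_t^T\big(pR_b+qR_\sigma-R_h+PR_P+QR_Q\big)\,ds-E[R_g].
\end{equation}

The factors $p,q,1,P,Q$ lie in $L^2([t,T]\times\Omega)$ and do not depend on $\e$. By (W), the second integral is $o(\e)$ if, for each of its five remainders $R$, the family $R/\e$ is bounded in $L^2$ and tends to $0$ in measure.

By (\ref{taylor}) we have $|R|\le C(D^2+\chi D)$, so boundedness follows from Lemma \ref{state}. For convergence in measure it is enough to prove convergence in probability at each fixed $s>t$. Once $\e<s-t$ we have $\chi(s)=0$, and then
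\begin{equation}\label{off}
|R|\le C\big(D|m|+D^3+D^2\rho_\e\big).
\end{equation}
Here $\rho_\e$ is the sum of the oscillations of the Hessians of $f(s,\cdot,\cdot,\hat u(s))$, $f=b,\sigma,h$, on the ball of radius $D$ around $(\hat X,E[\hat X])$. For $R_b,R_\sigma,R_h$, the bound (\ref{off}) is Taylor's formula. For $R_P$ and $R_Q$ it follows from $|f^\e|\le CD$ and $|f^\e-f_y\Delta|\le C(|m|+D^2)$. By Lemma \ref{state}, $D(s)/\sqrt\e$ is bounded in $L^4(\Omega)$ and $m(s)/\sqrt\e\to0$. Since the Hessians are continuous for each $\omega$, $\rho_\e\to0$ in probability. Thus $R(s)/\e\to0$ in probability.

Finally, $|R_g|\le CD(T)^2$, and (\ref{off}) holds for $R_g$ with the Hessian of $g$. So (W), applied on $\Omega$, gives $E[R_g]=o(\e)$ as well.
\end{proof}

\subsection{Proof of the equivalences}

The next lemma is needed because the coefficients are merely measurable in time.

\begin{lemma}\label{leb}
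There is a null set $N\subset[0,T]$, depending only on $b,\sigma,h$, with the following property. If $t\notin N$, the pair $(t,\xi)$ is regular, and $t$ is a Lebesgue point of $u\in\cU[0,T]$, then $t$ is a Lebesgue point of $s\mapsto G^{t,\xi}(s,u(s))$. Consequently,
\begin{equation}\label{limit}
\lim_{\e\downarrow0}\frac{J(t,\xi,\hat u^{t,\xi})-J(t,\xi,u^\e)}{\e}=E[G^{t,\xi}(t,u(t))].
\end{equation}
\end{lemma}

\begin{proof}
There are closed sets $K_n\subset[0,T]$, of measure at least $T-1/n$, such that $b,\sigma,h$ are jointly continuous on $K_n\times\R^2\times U$. (This is the Scorza-Dragoni theorem. To obtain it, apply Lusin's theorem to the functions $\sup_Bf(s,\cdot)$ and $\inf_Bf(s,\cdot)$ of $s$, for $B$ in a countable base of $\R^2\times U$.) Let $N$ be the set of times that are density points of no $K_n$.

Let $t$ be a density point of $K_n$, and put $s=t+\e\theta$ with $\theta\in[0,1]$. The values at $s$ of $\hat X,E[\hat X],\hat u,u,p,q,P$ converge in $L^1(d\theta\otimes d\Prob)$ to their values at $t$, and the measure of $\{\theta:s\notin K_n\}$ tends to $0$. Hence $G(s,u(s))\to G(t,u(t))$ in measure. The bound $|G|\le C(1+|p|+|q|+|P|)$ gives uniform integrability, so the convergence holds in $L^1$. Together with (\ref{exp}), this yields (\ref{limit}).
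\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The left side of (\ref{smp}) is $G^{t,\xi}(t,v)$. Let $t\le r<T$ and $\eta=\hat X^{t,\xi}(r)$. By uniqueness, the state, the control and the adjoint processes of $(r,\eta)$ are the restrictions to $[r,T]$ of those of $(t,\xi)$. Hence
\begin{equation}\label{flow}
G^{r,\eta}(s,\cdot)=G^{t,\xi}(s,\cdot),\qquad ds\otimes d\Prob\mbox{-a.e.\ on }[r,T]\times\Omega.
\end{equation}

$(a)\Rightarrow(c)$. Fix $(t,\xi)$ and $v$. On $[t,T]$, let $u(s)=v$ where $G^{t,\xi}(s,v)>0$ and $u(s)=\hat u^{t,\xi}(s)$ elsewhere, and let $u=v$ before $t$. Then $u\in\cU[0,T]$ and $G^{t,\xi}(s,u(s))=G^{t,\xi}(s,v)^+$. Apply (\ref{equ}) with this $u$ at the pairs $(r,\hat X^{t,\xi}(r))$. By (\ref{exp}) and (\ref{flow}), for a.e.\ $r\in[t,T]$,
\[
E[G^{t,\xi}(r,v)^+]=\lim_{\e\downarrow0}\frac1\e\int_r^{r+\e}E[G^{t,\xi}(s,v)^+]\,ds\le0.
\]

$(c)\Rightarrow(a)$. Since $G$ is continuous in $v$ and $U$ is separable, $G^{t,\xi}(s,u(s))\le0$ a.e.\ for every $u$. So (\ref{exp}) gives (\ref{equ}), in fact at every $t$.

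$(c)\Rightarrow(b)$. Let $t\notin N$ and let $(t,\xi)$ be regular. By Lemma \ref{leb} with $u\equiv v$, the variable $G^{t,\xi}(t,v)$ is the $L^1$ limit of the non-positive averages $\e^{-1}\int_t^{t+\e}G^{t,\xi}(s,v)\,ds$.

$(b)\Rightarrow(c)$. Fix $(t,\xi)$. Almost every $r\in[t,T]$ is a Lebesgue point of both $q^{t,\xi}$ and $\hat u^{t,\xi}$. For such $r$ and $\eta=\hat X^{t,\xi}(r)$, the pair $(r,\eta)$ is regular and $q^{r,\eta}(r)=q^{t,\xi}(r)$. Thus $G^{t,\xi}(r,v)=G^{r,\eta}(r,v)\le0$ a.s., for a.e.\ $r$.

It remains to prove the last assertion. If (\ref{smpx}) holds, then $G^{t,x}(t,u(t))\le0$ a.s., and (\ref{limit}) gives (\ref{equ}) for a.e.\ $t$ and all $x$. Conversely, let $\hat\varphi$ be an equilibrium at deterministic states. Taking $u\equiv v$ in (\ref{limit}) gives $E[G^{t,x}(t,v)]\le0$ for a.e.\ $t$, all $x$, and all $v$ in a countable dense subset of $U$. The state, the control and the adjoint processes of $(t,x)$ are functionals of the increments of $W$ after $t$. So $G^{t,x}(t,v)$ is both $\cF_t$-measurable and independent of $\cF_t$, and equals its mean. Continuity in $v$ gives (\ref{smpx}).
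\end{proof}

\section{Some examples}\label{sec:ex}

These examples show why the conventions in Theorem \ref{main} are needed. In each of them $U=\{0,1\}$, $b=g=0$, and the adjoint equations have the zero solution.

\subsection{Arbitrary versions of $q$}
Let $\sigma=v$, $h=-v$ and $\hat u\equiv0$. The deviation $u\equiv1$ lowers the cost by $\e$, so $\hat u$ is not an equilibrium. If each $q^{t,\xi}$ is redefined to be $-1$ at the single time $t$, then (\ref{p})--(\ref{bound}) still hold and the left side of (\ref{smp}) vanishes identically. Thus the version of $q$ cannot be left free.

\subsection{A feedback value that is never used}
Let $\sigma=1$, $h=v$ and $\hat\varphi(t,x)=\ind_{\{x=0\}}$. The resulting control vanishes a.e., so $\hat\varphi$ is optimal from every initial pair. Yet the left side of (\ref{smpx}) equals $1$ at $x=v=0$, for all $t$. Thus regularity has to involve the control as well as $q$.

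\subsection{Deterministic and random initial states}
Let $\sigma=0$, $h=v\sin(y-z)$ and $\hat\varphi\equiv0$. Every pair is regular, and $G^{t,\xi}(t,v)=-v\sin(\xi-E[\xi])$. So (\ref{smpx}) holds, whereas (\ref{smp}) fails for $v=1$ and $\xi=\operatorname{sign}W(t)$, $t>0$. Thus (\ref{smpx}) can characterize equilibria only at deterministic states.

\end{document}
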